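# The Worst-Case Price of Model Averaging in Asynchronous Semi-Decentralized Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-decentralized federated edge learning (SD-FEEL), $D$ edge servers merge their models with weights that react to staleness. We ask how well any such rule can perform when computation speeds and link delays vary arbitrarily and senders do not know which messages will arrive. We consider smooth non-convex losses and identically or nearly identically distributed data. Time is counted in rounds, each of which would let a scheduler that knows the future take one gradient step with batch size $B=\Theta(\sigma^2/\epsilon^2)$. That scheduler finds an $\epsilon$-stationary point in $O(L\Delta/\epsilon^2)$ rounds. Now take algorithms that use step sizes at most $1/L$, form convex combinations of models, and send $q\ge3$ models per message. We prove that their worst-case, dimension-free complexity is larger by the factor $1+\min\{B/q,\sqrt{D/q}\}$, up to $O(\log^2D)$ in either direction. A polynomial loss persists for arbitrary randomized algorithms. With $b$ bits per model parameter in each message, the factor is at least of order $\min\{(B/b^2)^{1/3},(D/b^2)^{1/4}\}/\log^2D$.

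## I. Introduction

Federated learning [2] trains a shared model on data that stay on client devices. One edge server reaches few devices, so SD-FEEL connects several servers, each with its own cluster of clients. Sun, Shao, Mao and Zhang [1] proposed an asynchronous algorithm for this architecture. Each cluster trains until its own deadline and then mixes models with its neighbors, giving stale models less weight. Their analysis fixes the graph and the speeds, and they close by asking about dynamic computation and communication speeds at the clients. We let all speeds vary, including those of the links between servers, and ask whether well-chosen mixing weights can still exploit all the available computation.

Staleness-dependent weights appear in [3], and asynchronous model averaging on graphs is analyzed in [4], [5]. With one server, unknown speeds cost only a constant factor: Rennala SGD [6] remains optimal under arbitrary computation dynamics [7]. For fixed networks, nearly optimal methods are known under latency [8] and bandwidth [9] constraints. They use the known network to route gradients along trees, so that each gradient is counted once. With unpredictable delays, no tree can be prepared. Wang et al. [10] showed that one method, stochastic push-pull, can lose its linear speedup on a time-varying network. This leaves open whether better weights, or a different algorithm, could avoid the loss.

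Double counting has been studied in other fields. It motivates duplicate-insensitive sketches [11], and aggregation in directed or dynamic networks is hard when messages are short or each node transmits once [12], [13]. In social learning, a small prominent group defeats averaging with fixed weights [14]. Training is more forgiving than these problems. Any large subset of the gradients will do, the weights can adapt, and a full description of the network's history may be small compared with one model.

In this paper, we show that these freedoms do not remove the difficulty. Call a part of an execution a *round* if a model could have been distributed in it, $B$ gradients computed, and the results collected. Under the assumptions in the abstract, and relative to the $O(L\Delta/\epsilon^2)$ rounds that suffice for a known schedule, we prove three results.

1. An averaging algorithm with $q\ge3$ models per message loses at most a factor $O(\Gamma\log^2D)$ on every schedule, where $\Gamma=1+\min\{B/q,\sqrt{D/q}\}$ (Theorem 1).
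2. Every averaging algorithm with step sizes at most $1/L$ loses a factor $\Omega(\Gamma/\log^2D)$ on some schedule, even if its weights depend on its entire causal past (Theorem 2).
3. Every algorithm with $b$ bits per parameter in each message loses a factor $\Omega((D/b^2)^{1/4}/\log^2D)$ on some schedule when $B\ge D$ (Theorem 3). This includes momentum, gradient tracking and network coding.

The lower bounds use high-dimensional losses, and they hold for arbitrarily long training runs.

Section II presents the system model. Section III describes the algorithm and Section IV analyzes it. Section V proves the lower bounds, and Section VI concludes.

## II. System Model

There are $D$ edge servers, each with a cluster of client nodes. Client $i$ has loss $F_i$ and weight $m_i$, and the objective is $F=\sum_im_iF_i$ on $\mathbb R^M$. The initial model is $0$. A *job* is the evaluation of one stochastic gradient by a client, at a model supplied by its server. A server may have several jobs running.

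A *schedule* is a finite set of timed events, totally ordered at each server. The events are starts and finishes of jobs, and the sending and receipt of messages. Each message has one addressee and is received later or never. We write $e\preceq e'$ if a chain of local successions and delivered messages leads from $e$ to $e'$, as in [15], [16]. The *view* of $e$ is the part of the schedule that precedes it in this order, including server names and clock times. A sender's view therefore does not show whether its message will arrive. The schedule is fixed before the data and the algorithm's coins are drawn.

A schedule has *$R$ rounds of size $B$* if it contains events $e_0\preceq\dots\preceq e_R$ and, for each $t$, a set of $B$ jobs that start after $e_{t-1}$ and finish before $e_t$ in the order $\preceq$. These events may lie at different servers and are not announced. Every server maintains an output candidate, and the output is the candidate at $e_R$.

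Servers have unlimited memory and shared random coins. They know the problem parameters, and they know their views at no cost. We consider two classes of algorithms.

- **$q$-averaging algorithms.** A server stores models, initially only $0$, and may add convex combinations of stored models. A job started at a stored model $w$, with stochastic gradient $g$, adds $w-\eta g$ for some $\eta\in[0,1/L]$. Here $L$ is the smoothness constant. A message carries at most $q$ stored models. All choices may depend on the coins, the view, and every vector computed in the causal past.
- **$b$-bit algorithms.** Servers compute arbitrarily and may query any point. A message is a string of $bM$ bits, where $b\ge1$.

The mixing step of [1] is a convex combination for every positive staleness function. So is its intra-cluster step, when the clients take equally many steps from the server's current model.

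Throughout, $c$ and $C$ denote positive absolute constants, and
$$\Lambda=\log_2(2D),\qquad \Gamma=1+\min\{B/q,\sqrt{D/q}\}.$$

## III. Asynchronous Training in SD-FEEL

The algorithm groups results into disjoint packets and only averages distinct packets. For $q\ge3$ and $B\ge4$, set
$$n_0=\min\{B/4,\sqrt{qD}\},\quad s=\min\{q-2,\lfloor n_0\rfloor\},\quad J=\lfloor n_0/s\rfloor,\quad n=sJ,\quad p=\lfloor B/(4n)\rfloor .$$
Then $n_0/2<n\le n_0$, and
$$B/8\le np\le B/4,\qquad J\le3\Gamma,\qquad 2D(p-1)/B\le\Gamma. \tag{1}$$
For the last inequality, note that $p=1$ if $n_0=B/4$. Otherwise $2Dp/B\le D/n_0=n_0/q\le\Gamma$.

Each server holds a *checkpoint* with three parts:

- a base model, with a step counter $k$ and a priority $\rho$;
- an accumulator $A$ of $js$ packets, where $0\le j<J$, with a priority $\rho'$;
- an output candidate.

The accumulator is stored as one average and a list of packet names. Checkpoints are compared lexicographically by the *key* $(k,\rho,j,\rho')$. The initial key is $(0,0,0,0)$, and new priorities are independent and uniform on $[0,1]$. Random priorities are a standard tool for agreement against an oblivious scheduler [17].

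*1) Local Model Update:* A client receives the base model $w$ and returns $w-g/L$. The result is accepted if the server's base has not changed meanwhile.

*2) Intra-cluster Model Aggregation:* Each successive group of $p$ results accepted by a server for one base is averaged into a *packet*. A packet is named by its server and a serial number.

*3) Inter-cluster Model Aggregation:* Each server also holds a set $Q$ of fewer than $s$ packets that belong to its base and are not in $A$. A message carries the checkpoint and $Q$, which together contain at most $3+(s-1)\le q$ models. Algorithm 1 gives the merging rule.

> **Algorithm 1: Packet averaging.** All servers share an index $\hat k$, uniform on $\{0,\dots,K-1\}$.
>
> On receiving a checkpoint and a set $Q'$:
> - If its key is larger than the local key, adopt it and set $Q\leftarrow Q'$.
> - If the keys are equal, set $Q\leftarrow Q\cup Q'$.
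>
> After every event, add to $Q$ the server's own packets for the current base that are not in $A$. Then, while $|Q|\ge s$:
> 1. Move the $s$ packets with the smallest names from $Q$ to $A$. Increase $j$ by one and draw a new $\rho'$.
> 2. If $j=J$, make the average of $A$ the new base, increase $k$ by one and draw a new $\rho$. Reset $j$ and $\rho'$ to $0$, and empty $A$ and $Q$. If now $k\le\hat k$, make the new base the output candidate.

This is a $q$-averaging algorithm. It uses only keys and packet names, and its control flow does not depend on the data.

## IV. Convergence Analysis

Fix $\epsilon>0$ with $\epsilon\le\sigma$ and $\epsilon^2\le c_0L\Delta$, where $c_0$ is a small absolute constant. We use the assumptions of [1] with small dissimilarity. Some such restriction is needed, because a round need not involve every client.

**Assumption 1.**
- Each $F_i$ is $L$-smooth, and $F(0)-\inf F\le\Delta$.
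- Each job uses an independent sample. Its gradient is unbiased for $\nabla F_i$ and has variance at most $\sigma^2$.
- $\|\nabla F_i-\nabla F\|\le\kappa$ everywhere, with $\kappa\le\epsilon/5$.

Set
$$B=\lceil144\sigma^2/\epsilon^2\rceil,\qquad K=\lceil36L\Delta/\epsilon^2\rceil .$$
An algorithm *succeeds* if its output $\hat w$ satisfies $\|\nabla F(\hat w)\|\le\epsilon$ with probability at least $2/3$. Let $R_{\rm avg}(q)$ be the least $R$ such that, in every dimension, some $q$-averaging algorithm succeeds on all instances and all schedules with $R$ rounds of size $B$. Define $R_{\rm bit}(b)$ in the same way for $b$-bit algorithms.

The checkpoint of an event means the one held after the event is processed. Keys never decrease along $\preceq$. We first bound the number of rounds without progress.

**Lemma 1.** *For each base model, there are at most $\Gamma$ rounds $t$ in which $e_{t-1}$ and $e_t$ have the same checkpoint with that base.*

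*Proof.* In such a round, every event between $e_{t-1}$ and $e_t$ has this checkpoint. All $B$ jobs are therefore accepted, and $Q$ only grows along causal paths within the round.

Consider each participating server at the finish of its last job among these $B$. Every packet it has formed for the base lies in $A$, or in the set $Q$ at $e_t$. As $|A|\le n-s$ and $|Q|<s$, these servers have formed fewer than $n$ packets in total. A server with $a\ge1$ packets has accepted fewer than $2ap$ results. Hence servers with a packet account for fewer than $2np\le B/2$ of the jobs.

Each remaining job is among the first $p-1$ accepted by its server for this base. There are at most $D(p-1)$ such jobs in the whole execution, and different rounds use different jobs. So there are at most $2D(p-1)/B\le\Gamma$ such rounds. ∎

We next bound the number of changes.

**Lemma 2.** *Fix $k$. Among the checkpoints at $e_0,\dots,e_R$ with step counter $k$, the expected number of distinct bases is at most $\Lambda$. The expected number of distinct checkpoints is at most $J\Lambda^2$.*

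*Proof.* A *family* is either the set of bases with a given counter, or the set of accumulators with a given base and a given $j\ge1$. Each server creates at most one member of a family.

Expose the priorities in increasing order of $k$. For each $k$, first expose the priorities of the bases. Then take the bases in increasing priority and expose their accumulator families in increasing $j$.

The events that create members of a family are determined before its priorities are exposed. Indeed, members are created only from checkpoints whose keys lie below the whole family. The behavior of a server holding such a checkpoint depends only on exposed priorities. Once it creates or receives a key that is not below the family, it never returns to a lower key.

Let $\mathcal C_t$ be the set of members created in the causal past of $e_t$. These sets are nested and have at most $D$ elements. If $e_t$ holds a member of the family, it holds the one with the highest priority in $\mathcal C_t$. List the members by first appearance in these sets, breaking ties by server name. Every member held at some $e_t$ is then a record of the list. The $i$-th member is a record with probability $1/i$, so the conditional expected number of records is at most $\sum_{i\le D}1/i\le\Lambda$.

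This proves the first claim. Whether a base is a record is known before its accumulator priorities are exposed. Each record base thus contributes at most $1+(J-1)\Lambda$ checkpoints in expectation. ∎

**Theorem 1.** *Under Assumption 1 and for $q\ge3$, Algorithm 1 succeeds on every schedule with $R\ge24K\Gamma\Lambda^2$ rounds of size $B$. Hence*
$$R_{\rm avg}(q)\le C\,\frac{L\Delta}{\epsilon^2}\,\Gamma\Lambda^2 .$$

*Proof.* By Lemmas 1 and 2 and (1), the expected number of rounds that end with a counter below $K$ is at most $K(J\Lambda^2+\Gamma\Lambda)\le4K\Gamma\Lambda^2$. By Markov's inequality, the counter at $e_R$ is below $K$ with probability at most $1/6$.

Condition on priorities for which it is at least $K$. This fixes the jobs that produce the ancestors $w_0,\dots,w_K$ of the final base, and the output is $w_{\hat k}$. We have $w_{k+1}=w_k-\bar g_k/L$, where $\bar g_k$ averages $np\ge B/8$ independent gradients at $w_k$. Smoothness gives
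$$F(w_{k+1})\le F(w_k)-\frac{\|\nabla F(w_k)\|^2}{2L}+\frac{\|\bar g_k-\nabla F(w_k)\|^2}{2L}.$$
Summing and taking expectations,
$$\mathbb E\|\nabla F(w_{\hat k})\|^2\le\frac{2L\Delta}{K}+\frac{8\sigma^2}{B}+\kappa^2\le\frac{\epsilon^2}{6}. \tag{2}$$
A second use of Markov's inequality completes the proof. ∎

**Remark 1.** If the schedule is known, $K$ rounds suffice with $q=3$. In round $t$, the servers forward the base and the output candidate from $e_{t-1}$, and they average the results along a tree of causal paths into $e_t$. Then (2) applies. Rounding does not change this. With probability $0.99$, all models have norm at most $\mathrm{poly}(B,K)\,\epsilon/L$, and accuracy $c\epsilon/(LB)$ per merge is enough. So $b=O(\log(BK))$ suffices.

## V. Lower Bounds

### A. Setup

All clients will have the same loss, so $\kappa=0$. The loss is a chain of $T$ locks, and opening each lock requires an estimate of a new hidden vector. The chain structure, soft projection and smooth indicator come from [18], [19]. Here all the estimates must be written in one register, which holds half of the coordinates. This prevents a message from saving bits by describing only a small block.

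Write $w=(z,x_1,\dots,x_T)$ with $z\in\mathbb R^d$ and $x_k\in\mathbb R^{d/T}$, so that $M=2d$. Let $\pi(z)=z/\sqrt{1+\|z\|^2}$. For vectors $u_k\in\mathbb R^d$ and unit vectors $v_k\in\mathbb R^{d/T}$, put
$$\zeta_k=\langle u_k,\pi(z)\rangle,\qquad y_k=\langle v_k,\pi(x_k)\rangle,\qquad y_0=1 .$$
Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. Let $\chi=1-\Psi$, and define
$$\Theta_k=\chi\Big(64\sum_{j\ge k}(y_j-\tfrac1{16})_+^2\Big),\qquad \omega_k=\Psi(y_{k-1})\Theta_k,$$
$$F(w)=\tfrac12\|w\|^2-2\sum_{k=1}^T\Psi(y_{k-1})\Big\{5+y_k-\Theta_k\big[\chi(\zeta_k)(1+y_k)+2-\zeta_k\big]\Big\}. \tag{3}$$
A job returns the gradient of the sample loss
$$f(w;\xi)=F(w)-2\sum_k\omega_k\langle\xi_k,\pi(z)\rangle,$$
where the $\xi_k\sim\mathcal N(0,\nu^2I/d)$ are independent.

**Lemma 3.** *Suppose $1\le\|u_k\|\le2$ for all $k$. For an absolute constant $\ell$, the function $F$ is $\ell$-smooth, and $\nabla f$ is unbiased with variance at most $\ell^2\nu^2$. Moreover, $F(0)-\inf F\le12T$, and $\|\nabla F(w)\|\ge1/8$ whenever $y_T<1/4$.*

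*Proof.* The square bracket in (3) lies in $[0,5+y_k]$, so the brace lies in $[0,6]$. This bounds the gap.

If $\omega_k>0$, then $y_{k-1}>1/8$, so $\Theta_j=0$ for $j<k$. Thus at most one $\omega_k$ is nonzero at any point. The others have zero gradient there, because they are nonnegative.

The map $\pi$ is bounded and has a bounded Lipschitz Jacobian. The sum $\sum_k\Psi(y_{k-1})(5+y_k)$ is $O(1)$-smooth because each block occurs in at most two terms. The sum inside $\Theta_k$ is separable over blocks and $O(1)$-smooth, and its gradient is bounded wherever $\chi'$ or $\chi''$ is nonzero. Hence $\Theta_k$ is $O(1)$-Lipschitz and $O(1)$-smooth. Each remaining term of (3) is therefore $O(1)$-smooth, and at most one of them has a nonzero gradient at any point. This proves smoothness. The gradient noise is linear in the single active $\xi_k$ and has norm $O(\|\xi_k\|)$, which gives the claims on $\nabla f$.

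For the last claim we use the following fact. If $1\le\|u\|\le2$, $\lambda\ge1$ and $y=\langle u,\pi(x)\rangle<1/4$, then $g=x-\lambda\nabla_xy$ has norm at least $1/8$. To see this, let $\gamma=\sqrt{1+\|x\|^2}$ and $\pi=\pi(x)$. Then $g=\gamma\pi-\lambda(u-y\pi)/\gamma$ and $\|\pi\|^2=1-\gamma^{-2}$.

- If $\gamma\le3/2$, consider $\langle g,u\rangle=\gamma y-\lambda(\|u\|^2-y^2)/\gamma$. It is at most $3/8-5/8$ for $y\ge0$, and at most $-\gamma^{-3}<-1/4$ for $y<0$.
- If $\gamma>3/2$ and $y<0$, then $\langle g,\pi\rangle=\gamma\|\pi\|^2-\lambda y/\gamma^3\ge5/6$.
- If $\gamma>3/2$ and $y\ge0$, the component of $g$ orthogonal to $u$ has norm at least $\frac32\sqrt{5/9-1/16}>1$.

Now write $F=\frac12\|w\|^2-G(y,\zeta)$, and let $k$ be the first index with $y_k<1/4$. The brackets and braces are nonnegative, and each $\Theta_j$ is nonincreasing in $y_k$. Therefore
$$\partial_{y_k}G\ge2\big(1-\Theta_k\chi(\zeta_k)\big),\qquad \partial_{\zeta_k}G\ge2\Theta_k .$$
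If $\Theta_k\chi(\zeta_k)\le1/2$, apply the fact to the block $x_k$. Otherwise $\zeta_k<1/4$ and $\omega_k>1/2$, so $\partial_{\zeta_j}G=0$ for $j\ne k$. Then apply the fact to $z$. ∎

We may enlarge $\ell$ by any absolute factor. Rescale the loss to $(L\lambda_0^2/\ell)f(w/\lambda_0;\xi)$, with
$$\lambda_0=\frac{9\ell\epsilon}{L},\qquad T=\Big\lfloor\frac{L\Delta}{972\,\ell\epsilon^2}\Big\rfloor,\qquad \nu=\frac{\sigma}{9\ell\epsilon}.$$
The rescaled loss satisfies Assumption 1, with $T\ge cL\Delta/\epsilon^2$ and $\nu^2\ge cB$. We work in the unscaled variables. There, success requires $y_T\ge1/4$, and averaging algorithms have step sizes at most $1/\ell$.

Draw all $u_k\sim\mathcal N(0,2I/d)$ and uniform unit vectors $v_k$ independently. Below, $o(1)$ refers to $d\to\infty$ with the other parameters fixed, uniformly over algorithms.

**Schedules.** One server is the *hub*. There are $r$ disjoint groups of other servers, which serve successive rounds in rotation. In each round, the roles in the active group are assigned by a fresh uniform permutation.

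The hub first sends to the servers in the role of *sources*. Each source starts $\tau=\lceil B/N\rceil$ simultaneous jobs, where $N\le B$ is a parameter. The other members of the group run no jobs. They form a network, specified later, that connects at least $N$ sources back to the hub.

Communication proceeds in slots. A server due to send in a slot addresses a message to every other server, and only the specified messages are delivered. Messages within a slot are ordered by server names. The noise of a job is attached to its server, round and serial number.

**Stages.** On the open set where $y_j<1/16$ for all $j\ge k$, the sample loss equals
$$f^{(k)}=f_{<k}-2\Psi(y_{k-1})\Big\{2+\langle u_k+\xi_k,\pi(z)\rangle+\Psi(\zeta_k)(1+y_k)\Big\}. \tag{4}$$
Here $f_{<k}$ consists of $\frac12\|w\|^2$ and the terms of $f$ with index below $k$, with $y_k,\dots,y_T$ omitted from the $\Theta_j$. It involves only $(u_j,v_j,\xi_j)_{j<k}$.

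Define an *ideal run*, which starts in stage $1$ and answers all jobs in stage $k$ with $\nabla f^{(k)}$. Stage $k$ ends after its first round in which some query has $\zeta_k>1/8$. A stage is *short* if it ends within $r$ rounds. We call the first $r$ rounds of a stage, or as many as exist, its *window*. Each group is used at most once in a window. So the only new information that a group receives from earlier rounds of the window comes through the hub.

**Lemma 4.** *For either class of algorithms, the round complexity is at least $T$. Suppose further that, for every algorithm in the class, each stage of the ideal run is short with probability at most $1/8+o(1)$. Then the round complexity exceeds $Tr/2$.*

*Proof.* By (4), $v_j$ does not affect the ideal run before the answers in the last round of stage $j$. A uniform unit vector in $\mathbb R^{d/T}$ has inner product at least $1/16$ with an independent vector of norm at most one with probability $o(1)$. The number of queries does not depend on $d$.

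Hence, with probability $1-o(1)$, every query in stage $k$ has $y_j<1/16$ for all $j\ge k$, and the real and ideal runs agree. By the same argument, the output has $y_T<1/16$ unless stage $T$ has ended. Also, all $\|u_k\|$ lie in $[1,2]$ with probability $1-o(1)$.

Each stage takes at least one round. This remains true when the hub itself runs $B$ simultaneous jobs per round, which proves the first claim for every $D$.

If all stages end within $Tr/2$ rounds, at least $T/2$ of them are short. By Markov's inequality, this has probability at most $1/4+o(1)$. For large $d$, some fixed admissible loss and some fixed schedule therefore have success probability below $2/3$. ∎

### B. Results for Model Averaging

Let $N=2^m-1$. The network consists of *tracks*, with $2^{t-1}$ tracks of class $t$ for $t=1,\dots,m$. A track of class $t$ is a path of distinct servers
$$\text{source}\to\text{mixer}_1\to\text{repeater}_1\to\dots\to\text{mixer}_{t-1}\to\text{repeater}_{t-1}.$$
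In addition, every $\text{mixer}_j$ hears from the last server of every track of class $j$. The hub hears from the last servers of the tracks of class $m$. Sources send in slot $1$, each $\text{mixer}_j$ in slot $2j$, and each $\text{repeater}_j$ in slot $2j+1$. The network has at most $2mN$ servers and connects all $N$ sources to the hub.

Thus a mixer has one input that no other server receives. Its other inputs are widely shared, and it cannot tell which input is which.

For large $d$, the vectors $u_j$ and the noise vectors of all jobs are almost surely linearly independent. The register $z$ of every model lies in their span. In stage $k$, let $a_l$ be the coefficient in $z$ of the noise $\xi_{l,k}$ of job $l$. For jobs of the current round these coefficients are nonnegative, because after the jobs finish the servers only form convex combinations. The *weight* of a source in a model is the sum of the coefficients of its jobs in that round.

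**Lemma 5.** *For every $q$-averaging algorithm and every round, there is a random set $H$ of sources with the following properties. Conditionally on the earlier rounds, $\mathbb E|H|\le4qm^2$. In every model received by the hub in this round, $H$ carries at least half of the total weight of the round's sources.*

*Proof.* Call a source *heavy* in a message if it carries more than a fraction $1/(2m)$ of the total weight in one of the message's models. A message has at most $2mq$ heavy sources. Put the source of class $1$ in $H$. Put any other source in $H$ if it is heavy in the message from its track's last mixer to its last repeater.

Fix a track of class $t\ge2$. Its last mixer has $2^{t-2}+1$ inputs. One comes from the track's own initial segment, and the others come from the tracks of class $t-1$. All these paths have the same shape and timing, and they hear from the same tracks of lower classes.

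Exchange the servers of the initial segment with those of one track of class $t-1$. This preserves the distribution of the roles. It also leaves the last mixer's view unchanged. With the loss, noise and coins fixed, it therefore leaves the mixer's message unchanged. So the sources of the $2^{t-2}+1$ paths are equally likely to be heavy in that message, and
$$\mathbb E|H|\le1+\sum_{t=2}^m2^{t-1}\frac{2mq}{2^{t-2}+1}\le4qm^2 .$$

We now show by induction that, in every model sent by the last server of a track of class $t$, the sources outside $H$ carry at most a fraction $(t-1)/(2m)$ of the weight. This is clear for $t=1$. For $t\ge2$, take a model in the last mixer's message. Its weight vector is the weight of the track's own source plus a nonnegative combination of weight vectors sent by the last servers of lower classes. The own source is in $H$ or carries at most a fraction $1/(2m)$. The induction hypothesis bounds the rest. The repeater's convex combinations preserve the bound. Taking $t=m$ finishes the proof. ∎

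**Theorem 2.** *For every $q\ge1$, even when all clients have the same data distribution,*
$$R_{\rm avg}(q)\ge c\,\frac{L\Delta}{\epsilon^2}\,\frac{\Gamma}{\Lambda^2}.$$

*Proof.* Let $N$ be the largest number of the form $2^m-1$ with $N\le\min\{B,\sqrt{qD}\}$. Set $r=\lfloor c_1N/(q\Lambda^2)\rfloor$, where $c_1$ is a small absolute constant. If $r=0$, then $\Gamma/\Lambda^2=O(1)$ and the first claim of Lemma 4 suffices. Otherwise $q\le D$ and $m\le\Lambda$, and the schedule uses at most $1+2mNr\le1+2c_1D\le D$ servers.

With probability $1-o(1)$, both of the following hold in the ideal run.

- The Gram matrix of all vectors $u_j/\sqrt2$ and $\xi_{l,j}/\nu$ is within $1/32$ of the identity in operator norm.
- For every job $l$, its query satisfies $|\langle\xi_{l,j},\pi(z)\rangle|\le1$ for all $j$.

Assume both, and consider the window of stage $k$. At a query with $\zeta_k\le1/8$, a gradient step changes the register to
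$$z^+=\Big(1-\eta-\frac{\eta\langle X,\pi(z)\rangle}{1+\|z\|^2}\Big)z+\frac{\eta X}{\sqrt{1+\|z\|^2}}. \tag{5}$$
Here $X$ equals $2\Psi(y_{k-1})(u_k+\xi_{l,k})$ plus bounded multiples of $u_j$ and $\xi_{l,j}$ for at most one $j<k$. Thus $|\langle X,\pi(z)\rangle|=O(1)$. Since $\eta\le1/\ell$, the first coefficient in (5) is nonnegative for a large enough absolute $\ell$.

It follows that the register of every query in the window has the form
$$z=z_{<k}+\sum_la_l(u_k+\xi_{l,k}),\qquad a_l\ge0 ,$$
where $z_{<k}$ is spanned by vectors with lock index below $k$. For each earlier round of the window, the corresponding coefficients are a nonnegative combination of those that the hub received in that round.

Let $h$ be the total number of jobs run by the sets $H$ of the window's rounds. By Lemma 5, these jobs carry at least half of $\|a\|_1$. The Cauchy–Schwarz inequality gives $\|a\|_1\le2\sqrt h\,\|a\|_2$.

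Let $\theta$ be the coefficient vector of $z$ with respect to the normalized Gaussian vectors. The Gram bound gives $\|z\|\ge\|\theta\|/\sqrt2$ and $\langle u_k,z\rangle\le2\|a\|_1+\sqrt2\|\theta\|/32$. Since $\|\theta\|\ge\nu\|a\|_2$,
$$\zeta_k\le\frac{6\sqrt h}{\nu}+\frac1{16}.$$
A short stage therefore requires $h>\nu^2/96^2$. On the other hand,
$$\mathbb Eh\le r\cdot4qm^2\cdot\frac{2B}{N}\le8c_1B .$$
As $\nu^2\ge cB$, Markov's inequality bounds the probability of a short stage by $1/8+o(1)$ when $c_1$ is small. Lemma 4 completes the proof. ∎

**Remark 2.** For $q\ge3$, Theorems 1 and 2 determine $R_{\rm avg}(q)$ up to logarithms. If $q$ is constant and $B\le\sqrt D$, the complexity is $L\Delta\sigma^2/\epsilon^4$ up to logarithms. A single client computing one gradient per round achieves the same order. If $B\ge D$, a polylogarithmic loss requires $q\ge D/\mathrm{polylog}(D)$ models per message.

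### C. Results for Arbitrary Algorithms

Lemma 5 uses nonnegative weights. A general algorithm could subtract the shared inputs once it has identified them. We prevent this by making the shared inputs differ from server to server, and by passing all messages through a binary tree.

We reuse the letters $N,m,n$. Let $N=2^m$, $n=\lceil(Nb)^{1/3}\rceil$ and $P=m^2n^2$, and suppose $1\le P\le N$. There are $N$ *private* sources and a *pool* $\mathcal P$ of $P$ further sources. The remaining servers form a complete binary tree with $N$ leaves. Leaf $i$ hears from private source $i$ and from an independent uniform subset $\Omega_i\subset\mathcal P$ of size $n-1$. All sources send in the same slot. Each tree vertex then reports to its parent, and the root reports to the hub. The network has at most $4N$ servers.

Suppose each source $i$ observes a fixed vector plus a fixed multiple of $Z_i$, where the $Z_i\sim\mathcal N(0,I_d)$ are independent. Suppose also that all other inputs to the round are fixed. Let $W$ be the root's message, and let $\mathcal S$ denote the roles and the subsets $\Omega_i$. The next lemma bounds the Fisher information in $W$, a quantity used for communication-limited estimation in [20]. Its proof conditions on independent copies of a message, in the spirit of the pinning argument of [21].

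**Lemma 6.** *For every $b$-bit algorithm, with the sum running over all sources,*
$$\mathbb E\Big\|\mathbb E\Big[\sum_iZ_i\,\Big|\,W,\mathcal S\Big]\Big\|^2\le C\,d\,m^2(Nb)^{2/3}.$$

*Proof.* Let $\beta=2bd$ be the message length, and measure information in nats. Fix the roles for now. For a tree vertex $\alpha$, let $S_\alpha$ be the sum of the private $Z_i$ below it. Let $W_\alpha$ be its message, and let $\overline W_\alpha$ consist of $W_\alpha$ and the subsets $\Omega_i$ below it.

An *$h$-hint for $\alpha$* is a random pair $V=(V',V'')$ such that:

- $V'$ is independent of $Z_{\mathcal P}$;
- $V''$ takes at most $2^{h\beta}$ values;
- $(V,Z_{\mathcal P})$ is independent of the subsets and private noises below $\alpha$.

In particular, $I(Z_{\mathcal P};V)\le h\beta$. Define
$$\mathcal J_\alpha(h)=\sup_V\ \mathbb E\big\|\mathbb E[S_\alpha\mid\overline W_\alpha,V]\big\|^2,$$
where the supremum is over $h$-hints.

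*Leaves.* A distribution with mean $\mu$ has relative entropy at least $\|\mu\|^2/2$ with respect to $\mathcal N(0,I)$. Hence $\mathbb E\|\mathbb E[Z_i\mid U]\|^2\le2I(Z_i;U)$ for every $U$. The message $W_i$ is a function of $(Z_i,Z_{\Omega_i},\Omega_i)$, so
$$I(Z_i;\overline W_i,V)=I(Z_i;W_i\mid\Omega_i)+I(Z_i;V\mid W_i,\Omega_i)\le I(Z_i;W_i\mid\Omega_i)+I(Z_{\Omega_i};V\mid\Omega_i).$$
Order the pool. By independence of the $Z_l$, every fixed subset $\Omega$ satisfies $I(Z_\Omega;V)\le\sum_{l\in\Omega}I(Z_l;V\mid Z_{<l})$, where $Z_{<l}$ denotes all earlier pool variables. Averaging over $\Omega_i$ gives $I(Z_{\Omega_i};V\mid\Omega_i)\le h\beta n/P$. Therefore
$$\mathcal J_i(h)\le2I(Z_i;W_i\mid\Omega_i)+2h\beta n/P. \tag{6}$$

*Internal vertices.* If $\alpha$ has children $1$ and $2$, we claim that
$$\mathcal J_\alpha(h)\le\Big(1+\frac1m\Big)(\mathcal J_1+\mathcal J_2), \tag{7}$$
where $\mathcal J_1$ and $\mathcal J_2$ are evaluated at $h+m^2$.

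Fix an $h$-hint $V$ for $\alpha$. Produce copies of $\overline W_2$ by independently resampling the subsets and private noises below child $2$, keeping $Z_{\mathcal P}$. Let $V_j$ consist of $V$ and the first $j$ copies. The numbers
$$\phi_j=\mathbb E\big\|\mathbb E[S_1\mid\overline W_1,V_j]\big\|^2,\qquad 0\le j\le m^2,$$
are nondecreasing and at most $\mathcal J_1$. Choose $j<m^2$ with $\phi_{j+1}-\phi_j\le\mathcal J_1/m^2$. Put
$$U_0=\mathbb E[S_1\mid\overline W_1,V_j],\qquad U_i=\mathbb E[S_i\mid\overline W_1,\overline W_2,V_j]\quad(i=1,2).$$

For each child, $V_j$ together with the other child's $\overline W$ is an $(h+m^2)$-hint. So $\mathbb E\|U_i\|^2\le\mathcal J_i$ for $i=1,2$. Jointly with $(S_1,\overline W_1)$, the pair $(V_j,\overline W_2)$ is distributed as $V_{j+1}$. So $\mathbb E\|U_1-U_0\|^2=\phi_{j+1}-\phi_j$. Finally, $S_2$ is centered and independent of $U_0$, so $\mathbb E\langle U_0,U_2\rangle=\mathbb E\langle U_0,S_2\rangle=0$. Consequently,
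$$\mathbb E\|U_1+U_2\|^2\le\mathcal J_1+\mathcal J_2+2\,\mathbb E\langle U_1-U_0,U_2\rangle\le\mathcal J_1+\mathcal J_2+\frac2m\sqrt{\mathcal J_1\mathcal J_2}.$$
Since $\overline W_\alpha$ is a function of $(\overline W_1,\overline W_2)$, Jensen's inequality gives (7).

*Averaging over the roles.* A leaf has $n$ independent inputs, so their individual mutual informations with its message sum to at most $\beta$. Given the names of the leaf, its parent and its $n$ sources, the private source is uniform among these $n$. The average of $I(Z_i;W_i\mid\Omega_i)$ over the roles is thus at most $\beta/n$.

Apply (7) through the $m$ levels of the tree, and then apply (6) with $h=m^3$. This gives
$$\mathbb E\,\mathcal J_{\rm root}(0)\le2eN\beta\Big(\frac1n+\frac{m^3n}{P}\Big)=\frac{2eN\beta(1+m)}{n}.$$
The sum of the pool noises has second moment $Pd$. The quantity in the lemma is therefore at most $2Pd+2\,\mathbb E\mathcal J_{\rm root}(0)$, which gives the stated bound. ∎

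**Theorem 3.** *For every $b\ge1$, even when all clients have the same data distribution,*
$$R_{\rm bit}(b)\ge\frac{c}{\Lambda^2}\,\frac{L\Delta}{\epsilon^2}\,\min\Big\{\Big(\frac B{b^2}\Big)^{1/3},\Big(\frac D{b^2}\Big)^{1/4}\Big\}.$$

*Proof.* Let $N$ be the largest power of two with $N\le\min\{B,D^{3/4}b^{1/2}\}$. Set $r=\lfloor c_1(N/b^2)^{1/3}/\Lambda^2\rfloor$, where $c_1$ is a small absolute constant. If $r=0$, the first claim of Lemma 4 suffices. Otherwise $b^2\le N\le D$, $m\le\Lambda$ and $P\le4c_1N\le N$. The schedule then uses at most $1+4Nr\le1+4c_1D\le D$ servers.

Condition on the run before stage $k$, on the coins, and on all h. Then $u_k$ still has its Gaussian prior. For the next $r$ rounds, or until the schedule ends, answer jobs using (4) without the term $\Psi(\zeta_k)(1+y_k)$. This changes nothing until a query has $\zeta_k>1/8$. It therefore suffices to bound the probability of such a query in the modified run.

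In that run, a source's answers depend on $u_k$ only through its $\tau$ observations $u_k+\xi_{l,k}$. Their mean is $u_k+\varsigma Z_i$, with $\varsigma^2=\nu^2/(\tau d)$. Their deviations from the mean are independent of $(u_k,Z_i)$, and we condition on these deviations too. Let $\Pi$ be the sequence of root messages. Given the schedule, all queries are functions of $\Pi$, and there are at most $4rB$ of them.

Let $p_u(\Pi)$ be the probability of $\Pi$ given the schedule and $u_k=u$. Its score $\nabla_u\log p_u(\Pi)$ is a sum of martingale differences, one for each round. Each difference equals $\varsigma^{-1}\mathbb E[\sum_iZ_i\mid W,\mathcal S]$, computed given the preceding schedule and root messages. Lemma 6 therefore gives, for every $u$,
$$\mathbb E\|\nabla_u\log p_u(\Pi)\|^2\le C\,r\,\frac{\tau d^2}{\nu^2}\,m^2(Nb)^{2/3}.$$

The Gaussian logarithmic Sobolev inequality [22] states that $\mathrm{Ent}(p)\le\frac{s^2}2\,\mathbb E[\|\nabla p\|^2/p]$ under $\mathcal N(0,s^2I)$, for smooth $p>0$. As in [23], apply it to $u\mapsto p_u(\Pi)$ and sum over the possible values of $\Pi$. With $s^2=2/d$ and $\tau/\nu^2\le C/N$, we get
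$$\mathcal I:=I(u_k;\Pi\mid\text{schedule})\le C\,r\,d\,m^2(b^2/N)^{1/3}\le Cc_1d .$$

If $u_k$ were independent of $\Pi$ and the schedule, some query would have $\zeta_k>1/8$ with probability at most $4rB\,e^{-d/256}$. Data processing for the indicator of this event bounds its true probability by
$$\frac{\mathcal I+\ln2}{d/256-\ln(4rB)}\le256\,Cc_1+o(1).$$
For small $c_1$, this is at most $1/8+o(1)$. Lemma 4 completes the proof. ∎

**Remark 3.** A round of either hard schedule lasts $O(\log D)$ slots, so the bounds also describe elapsed time up to a logarithm. Message loss is not essential. Each undelivered message from round $t$ may instead arrive at the start of round $t+r$, because no message sent in a window then arrives late within that window.

**Remark 4.** The proofs use two features of the model. Many servers relay models while their own clients are idle, and senders do not know which links are currently fast. The bounds therefore do not apply to the fixed graph and fixed speeds of [1], or to systems that confirm links before choosing their messages.

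## VI. Conclusions

We studied asynchronous SD-FEEL under arbitrary, unknown speeds and delays, with identically or nearly identically distributed data. For model averaging with step sizes at most $1/L$ and $q\ge3$ models per message, the worst-case price is $1+\min\{B/q,\sqrt{D/q}\}$ up to logarithmic factors. No choice of staleness weights improves on it, and packet averaging attains it. For arbitrary algorithms with model-sized messages, we proved a polynomial price with exponent $1/4$ in $D$ when $B\ge D$. We have not determined whether this exponent can be raised to $1/2$, or whether coding can beat averaging. The tight price for strongly non-identical data also remains open.
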